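# Scheduling Multi-Server Jobs with Few Reallocations via Oblivious Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multi-server job keeps its devices while it runs, yet a gradient-based scheduler may reallocate the cluster in every time slot. We determine, up to logarithmic factors, how much reallocation is needed for learning. Consider $S$ devices, an arbitrary job-server graph, concave gain-overhead rewards that add over resource types, and an arbitrary arrival sequence of length $T$. With at most $M$ reallocations in the whole cluster, the minimax expected regret is $\tilde\Theta(S\sqrt T+ST/M)$. Thus $\sqrt T$ reallocations suffice for near-optimal regret, whatever the size of the cluster. For non-preemptive jobs that last at most $D$ slots, the regret is $\tilde\Theta(S\sqrt{DT})$. The upper bound holds for online learning over every unit-capacity flow polytope, including bipartite matchings and permutations, where earlier bounds lose a polynomial factor. Its main ingredient is a convex program that yields both a regularizer and a compatible oblivious routing. We also locate a threshold for gang scheduling. The bound extends to jobs that need one specified device of each of two types. With three types, regret $\Omega(ST/\sqrt M)$ is unavoidable.

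**Index Terms**—Multi-server job, limited switching, oblivious routing, online matching, regret analysis.

## 1 Introduction

Distributed training and graph analytics occupy many devices at once, and taking those devices away means stopping the job or waiting for it to finish. Zhao et al. [1] model the allocation of such jobs on a bipartite graph. They show that online gradient ascent balances computation gain against communication overhead with regret of order $\sqrt T$. Their policy, however, may change the allocation in every slot at no cost. This paper asks whether near-optimal learning is still possible when allocations must be held.

There are three difficulties.

- *Infrequent updates lose the rate.* Updating a standard learner once per block gives regret of order $T/\sqrt M$ with $M$ blocks. To reach $\sqrt T$, a constant fraction of the slots must be updates.
- *Lazy algorithms scale poorly.* Coupling consecutive random decisions reduces the number of switches, but the probability of a switch grows polynomially with the size of the cluster.
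- *Locality ties the servers together.* Giving one device to one job can force a long chain of reassignments. The bottlenecks on these chains move as the scheduler learns.

Table 1 lists what earlier methods give. Here $S$ is the number of devices and $m\ge S$ is the number of arcs in the flow network of Sec. 2.2.

**Table 1. Regret with $M$ reallocations, omitting logarithms.**

| Method | Regret |
|---|---|
| Entropic learners [2], [3], updated once per block | $ST/\sqrt M$ |
| Lazy perturbed leader or Hedge [4]–[6] | $S^{3/2}\sqrt T+S^2T/M$ |
| Lazy online convex optimization [8] | $\sqrt{Sm}\,(\sqrt T+\sqrt m\,T/M)$ |
| This paper, upper and lower bound | $S\sqrt T+ST/M$ |

The contributions are the following.

- We give an algorithm, HoldSched, that attains the last row of Table 1 on every unit-capacity flow polytope (Theorem 1). For example, it learns an $n\times n$ assignment with regret $\tilde O(n\sqrt T)$ while changing the assignment at most $\sqrt T$ times.
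- We construct an oblivious routing from the optimality conditions of one convex program (Proposition 1). The value of the same program is the regularizer of HoldSched.
- We obtain regret $\tilde O(S\sqrt{DT})$ for non-preemptive jobs (Corollary 2), and prove that both rates are optimal up to logarithms (Theorem 2).
- We show that gangs of two device types have the same upper bound, while for three types block updates are optimal (Theorem 3).

Sec. 2 states the problem. Sec. 3 presents the algorithm, its analysis and its extensions. Sec. 4 proves the lower bounds, Sec. 5 reviews related works, and Sec. 6 concludes.

## 2 Bipartite Scheduling with Few Reallocations

Table 2 collects the notation. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithm of $T$ and of the instance size. Absolute values and inequalities of vectors are coordinatewise.

**Table 2. Key notations.**

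| Notation | Description |
|---|---|
| $\mathcal L,\ \mathcal R$ | Job types (ports) and servers |
| $x(t),\ y(t)$ | Arrivals and allocation in slot $t$ |
| $S$ | Number of devices, or a bound on the size of a flow |
| $M,\ D$ | Reallocation budget and maximum holding time |
| $P,\ m,\ N$ | Flow polytope, number of arcs, number of vertices |
| $\lambda$ | $\ln(4mT)$ |

### 2.1 Allocations and Rewards

We use the bipartite model of [1]. Port $l$ may use the servers in $\mathcal R_l$. Server $r$ has $c_r^k$ devices of type $k$, and $S=\sum_{r,k}c_r^k$. An allocation consists of integers $y_{lr}^k$, for $r\in\mathcal R_l$, such that

$$0\le y_{lr}^k\le a_l^k,\qquad \sum_l y_{lr}^k\le c_r^k .$$

Write $Y_l^k=\sum_r y_{lr}^k$, and let $x_l(t)\in\{0,1\}$ indicate a job at port $l$ in slot $t$. The reward of the slot is

$$q(x(t),y)=\sum_l x_l(t)\sum_k\Big[f_l^k(Y_l^k)+\sum_{r\in\mathcal R_l}f_{lr}^k(y_{lr}^k)\Big].\tag{1}$$

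Each $f$ is concave, 1-Lipschitz and zero at zero. It need not be monotone, so it can be a gain minus a convex overhead.

In [1] an active port earns

$$\sum_k f_k(Y_l^k)-\max_k\beta_kY_l^k.\tag{2}$$

Up to scaling, (1) contains (2) when there is one resource type. It also contains the variant in which each port pays overhead on a fixed dominant type. Sec. 4.2 shows that the unrestricted maximum in (2) makes the integral problem strictly harder.

### 2.2 Flow Representation

Take a loopless directed multigraph with arc set $E$, $|E|=m$, and an integral supply vector $b$. Its *flow polytope* is

$$P=\{z\in[0,1]^E:\operatorname{div}z=b\},$$

where $\operatorname{div}$ is net outflow. We assume that $P$ is nonempty. Its vertices are integral. A *circulation* is a signed vector with zero divergence.

To represent (1), take $b=0$, a hub $o$, and vertices $(r,k)$ and $(l,k)$. Add the following parallel arcs.

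- There are $c_r^k$ arcs from $o$ to $(r,k)$, with reward zero.
- For $r\in\mathcal R_l$, there are $\min\{a_l^k,c_r^k\}$ arcs from $(r,k)$ to $(l,k)$. The $i$th has reward $x_l(t)[f_{lr}^k(i)-f_{lr}^k(i-1)]$.
- There are $\sum_r c_r^k$ arcs from $(l,k)$ to $o$. The $i$th has reward $x_l(t)[f_l^k(i)-f_l^k(i-1)]$.

The arc rewards form a vector $g_t\in[-1,1]^E$. We have $m\le3S|\mathcal L|$, and $\|z\|_1\le3S$ on $P$.

An integral $z\in P$ defines an allocation by counting the arcs it uses from $(r,k)$ to $(l,k)$. By concavity, this allocation earns at least $\langle g_t,z\rangle$. Conversely, every allocation is represented with equality for all $t$ by using the first arcs of each bundle. It therefore suffices to learn linear rewards over integral flows.

### 2.3 Regret Minimizing

A randomized policy chooses $y(t)$ and then observes $x(t)$. A *reallocation* is a slot $t\ge2$ with $y(t)\ne y(t-1)$, however many devices move. The policy has *budget* $M$ if it never makes more than $M$ reallocations. Its regret is

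$$R_T=\sup_{x(1),\dots,x(T)}\Big[\max_y\sum_t q(x(t),y)-\mathbb E\sum_t q(x(t),y(t))\Big].$$

As in [1], the arrival sequence is arbitrary and fixed in advance. This assumption matters here: against an adaptive adversary, regret of order $T/\sqrt M$ is unavoidable even in one dimension [9]. Regret over a flow polytope is defined in the same way, with arbitrary $g_t\in[-1,1]^E$.

## 3 Online Learning with Oblivious Routing

HoldSched divides time into epochs. A regularized learner picks a point $z\in P$ at the start of each epoch. Holding $z$ for the whole epoch incurs an error that is quadratic in the epoch's total reward vector. One further reallocation, at a random slot, cancels this error in expectation.

The difficulty is to keep that reallocation feasible. An arc near one of its bounds can limit the flow around a long cycle, so the regularizer must be much more curved on that arc. The next subsection constructs the curvature and the feasible directions together.

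### 3.1 Preliminaries

Assume that the underlying undirected graph is connected and has $N\ge2$ vertices. Paths may traverse arcs in either direction. For lengths $w\in[1,\infty)^E$, let $d_w$ be the shortest-path distance. For a vertex $u$ and $\theta>0$, put

$$\Gamma_u(\theta,w)=\theta\ln\sum_a\exp\Big(-\frac{d_w(u,a)}\theta\Big),\qquad p_{u,\theta}(a)=\frac{\exp(-d_w(u,a)/\theta)}{\sum_{a'}\exp(-d_w(u,a')/\theta)},$$

where the sums run over all vertices. Fix $\kappa\ge m+1$. Let $U=2^J$ be the least power of two with $U\ge4\kappa^2$, and let $\Lambda=2(1+\ln U)\ln N$.

**Definition 1.** *Routing Weights.* For each arc $e$, summing over its two endpoints $u$,

$$F_e(w)=w_e+\frac1\Lambda\sum_{u\in e}\int_{1/U}^{U}\min\{1,1/s\}\,\Gamma_u(sw_e,w)\,\frac{ds}s .$$

These functions do not depend on the capacities $\mu$ below. Hence $\min_w\sum_e\mu_eF_e(w)$ is concave in $\mu$, which is what allows it to serve as a regularizer.

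**Proposition 1.** *Routing from Optimality.* Each $F_e$ is convex, and $w_e\le F_e(w)\le2w_e$. Let $\mu\in\mathbb R_{>0}^E$ satisfy $\|\mu\|_1\le\kappa\min_e\mu_e$, and let $w$ minimize $\sum_e\mu_eF_e(w)$ over $[1,\infty)^E$. Then $w\le2\kappa$, and there are circulations $(\chi_e)_{e\in E}$ such that

$$h=\sum_e h_e\chi_e\quad\text{for every circulation }h,\tag{3}$$

$$\sum_e\mu_e|\chi_e|\le\alpha\mu,\tag{4}$$

$$\|\chi_e\|_1\le\alpha w_e\quad\text{for every }e.\tag{5}$$

Here $\alpha=1+\max\{45\Lambda,\ 12(J+2)\ln(4\kappa UN^2)\}=O(\ln^2\kappa)$.

*Proof.* Let $H$ denote entropy. We have

$$\Gamma_u(\theta,w)=\max_p\Big[\theta H(p)-\sum_a p(a)d_w(u,a)\Big],$$

where $p$ ranges over distributions on the vertices. Each $d_w(u,a)$ is a minimum of linear functions of $w$. So $\Gamma_u$ is jointly convex in $(\theta,w)$, and $F_e$ is convex.

The bounds on $F_e$ follow from $0\le\Gamma_u\le\theta\ln N$ and $\int_{1/U}^U\min\{1,1/s\}\,ds\le1+\ln U$. In particular, a minimizer exists. Comparing it with the all-ones vector gives $\langle\mu,w\rangle\le2\|\mu\|_1$. Thus $w\le2\kappa$, and all distances are at most $2\kappa^2\le U/2$.

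The rest of the proof has four steps.

*1) The optimality conditions give flows of low congestion.* Regard the distances $d(u,a)$, for ordered pairs $u\ne a$, as free variables. Constrain them by $d(u,a)\le\sum_{e\in Q}w_e$ for every simple path $Q$ from $u$ to $a$. The objective becomes a smooth function $I(w,d)$ that decreases in $d$. So $(w,d_w)$ minimizes $I$ under these linear constraints and $w\ge1$.

The KKT conditions give multipliers $\eta_Q\ge0$, supported on shortest paths, with

$$\sum_{Q:u\to a}\eta_Q=-\frac{\partial I}{\partial d(u,a)},\qquad \sum_{Q\ni e}\eta_Q\le\frac{\partial I}{\partial w_e}.$$

Since $\partial\Gamma_u/\partial\theta=H(p_{u,\theta})\le\ln N$, we have $\partial I/\partial w_e\le2\mu_e$. Define

$$\nu_\theta(u)=\sum_{e\ni u}\mu_e\min\{1,w_e/\theta\}.$$

Substitute $\theta=sw_e$ in Definition 1. The resulting range $[w_e/U,\,Uw_e]$ contains $[1/2,U]$, so

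$$-\frac{\partial I}{\partial d(u,a)}\ge\frac1\Lambda\int_{1/2}^U\nu_\theta(u)\,p_{u,\theta}(a)\,\frac{d\theta}\theta .$$

Let $\pi_{ua}$ be the signed unit flow from $u$ to $a$ that uses each path $Q$ in proportion to $\eta_Q$, and let $\pi_{uu}=0$. Since $w\ge1$, we have $\|\pi_{ua}\|_1\le d_w(u,a)$. The preceding inequalities give

$$\int_{1/2}^U\ell_\theta\,\frac{d\theta}\theta\le2\Lambda\mu,\qquad\text{where }\ \ell_\theta=\sum_{u,a}\nu_\theta(u)\,p_{u,\theta}(a)\,|\pi_{ua}|.\tag{6}$$

*2) Construction of the circulations.* Draw $\xi$ uniformly from $[0,1]$. For $0\le j\le J+1$, set $\theta_j=2^{j-\xi}$ and $\nu_j=\nu_{\theta_j}$. Let $p_u^{-1}$ be the point mass at $u$, let $p_u^j=p_{u,\theta_j}$ for $0\le j\le J$, and let $p_u^{J+1}$ be uniform. For $0\le j\le J+1$ and vertices $a,a'$, define

$$\omega_u^j(a,a')=p_u^{j-1}(a)\,p_u^j(a'),\qquad Z_j(a,a')=\sum_u\nu_j(u)\,\omega_u^j(a,a')>0,$$

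$$\rho_j(a,a')=\frac1{Z_j(a,a')}\sum_u\nu_j(u)\,\omega_u^j(a,a')\,(\pi_{ua'}-\pi_{ua}).$$

Each $\rho_j(a,a')$ is a unit flow from $a$ to $a'$. By telescoping, the flow

$$\Phi_u=\sum_{j=0}^{J+1}\sum_{a,a'}\omega_u^j(a,a')\,\rho_j(a,a')$$

carries a unit mass from $u$ to the uniform distribution. For an arc $e=(u,v)$, set

$$\chi_e=\mathbf 1_e-\mathbb E_\xi[\Phi_u-\Phi_v].$$

This is a circulation. If $h$ is a circulation, then $\sum_{e=(u,v)}h_e(\Phi_u-\Phi_v)=\sum_u(\operatorname{div}h)_u\Phi_u=0$. This proves (3).

For $e=(u,v)$ we have $d_w(u,v)\le w_e$, so $|\ln(p_{u,\theta}/p_{v,\theta})|\le2w_e/\theta$. It follows that $|\ln(\omega_u^j/\omega_v^j)|\le6w_e/\theta_j$ for $j\ge1$. The inequality $|s-s'|\le\frac12(s+s')|\ln(s/s')|$ now gives

$$|\omega_u^j-\omega_v^j|\le3\min\{1,w_e/\theta_j\}\,(\omega_u^j+\omega_v^j).\tag{7}$$

This also holds for $j=0$, because $\theta_0\le1\le w_e$.

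*3) The congestion bound.* By (7) and the definitions of $Z_j$ and $\rho_j$,

$$\sum_{e=(u,v)}\mu_e|\Phi_u-\Phi_v|\le3\sum_{j,a,a'}Z_j(a,a')\,|\rho_j(a,a')|\le3\sum_{j,u,a}\nu_j(u)\big(p_u^{j-1}(a)+p_u^j(a)\big)|\pi_{ua}|.$$

The term with $p_u^{-1}$ vanishes. Also $\nu_j\le\nu_{j-1}$, and $p_u^{J+1}\le3p_u^J$ because no distance exceeds $\theta_J$. So the right side is at most $15\sum_{j=0}^J\ell_{\theta_j}$. By (6),

$$\mathbb E_\xi\sum_{j=0}^J\ell_{\theta_j}=\frac1{\ln2}\int_{1/2}^U\ell_\theta\,\frac{d\theta}\theta\le3\Lambda\mu .$$

Therefore $\sum_e\mu_e|\chi_e|\le(1+45\Lambda)\mu$, which proves (4).

*4) The length bound.* Fix $\xi$, $u$ and $j$. Draw $(a,a')$ from $\omega_u^j$. Then draw a vertex $u'$ with probability $\nu_j(u')\omega_{u'}^j(a,a')/Z_j(a,a')$. With $X=d_w(u',a)+d_w(u',a')$,

$$\sum_{a,a'}\omega_u^j(a,a')\,\|\rho_j(a,a')\|_1\le\mathbb EX.$$

For $i\in\{j-1,j\}$ we have

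$$\sum_a p_{u'}^i(a)\exp\Big(\frac{d_w(u',a)}{2\theta_j}\Big)\le N.$$

For $0\le i\le J$ this follows from $p_{u'}^i(a)\le\exp(-d_w(u',a)/\theta_j)$. For $i=-1$ the sum is one, and for $i=J+1$ it is at most $\exp(1/4)<2$.

Since $\omega_u^j/Z_j\le1/\nu_j(u)$, we obtain

$$\mathbb E\exp\Big(\frac X{2\theta_j}\Big)\le N^2\,\frac{\sum_{u'}\nu_j(u')}{\nu_j(u)}\le N^2\,\frac{2\|\mu\|_1}{\min_e\mu_e/(2U)}\le4\kappa UN^2 .$$

Jensen's inequality gives $\mathbb EX\le2\theta_j\ln(4\kappa UN^2)$. Apply (7), and sum over the two endpoints of $e=(u,v)$ and the $J+2$ values of $j$. This yields

$$\|\Phi_u-\Phi_v\|_1\le12(J+2)\ln(4\kappa UN^2)\,w_e,$$

and (5) follows. ∎

### 3.2 The Scheduling Policy

Let $P$ be a flow polytope with $\|z\|_1\le S$ on $P$. We first simplify it.

Delete the arcs that are constant on $P$ and adjust the supplies. These arcs do not affect regret, and if no arc remains there is nothing to learn. Next, pick one vertex from each connected component and merge these vertices, adding their supplies. This leaves $P$ unchanged, because one conservation equation in each component is redundant.

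For each arc, choose an integral flow that uses it and one that does not. Let $z^\circ$ be the average of these $2m$ flows, and set

$$P'=(1-1/T)P+z^\circ/T .$$

All coordinates of points of $P'$ lie in $[\delta,1-\delta]$, where $\delta=1/(2mT)$.

Write $\bar z_e=z_e(1-z_e)$, and define the concave function

$$\varphi(s)=\lambda s(1-s)-s\ln s-(1-s)\ln(1-s).$$

For $\delta\le s\le1/2$, the entropy terms sum to at most $s(\lambda+1)\le4\lambda s(1-s)$. By symmetry,

$$\lambda\bar z_e\le\varphi(z_e)\le5\lambda\bar z_e\qquad(z\in P').\tag{8}$$

Since $\delta/2\le\bar z_e\le1/4$, Proposition 1 applies to $\mu_e=\varphi(z_e)$ with $\kappa=5m^2T$. We use this $\kappa$ from now on, so $\alpha=O(\lambda^2)$.

**Definition 2.** *The HoldSched Policy.* Fix an epoch length $B$ and set $\sigma=10\alpha^2B$. At the start of each epoch, let $W$ be the sum of all earlier reward vectors, and proceed as follows.

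1. Find a saddle point $(z,w)$ of
$$\mathcal F_W(z,w)=\langle W,z\rangle+\sigma\sum_eF_e(w)\,\varphi(z_e),$$
maximizing over $z\in P'$ and minimizing over $w\in[1,2\kappa]^E$.
2. Find circulations satisfying (3)–(5) for $\mu_e=\varphi(z_e)$, and form
$$A=\frac1{5\alpha^2}\sum_e\frac{\bar z_e}{w_e}\,\chi_e\chi_e^{\mathsf T}.$$
3. Draw a slot $s$ uniformly from the epoch. Draw an integral flow with mean $z$, and hold it through slot $s$.
4. After observing $g_s$, draw an integral flow with mean $z+Ag_s$, and hold it until the epoch ends.

The function $\mathcal F_W$ is continuous, concave in $z$ and convex in $w$, so a saddle point exists. The box $[1,2\kappa]^E$ contains the minimizers over $[1,\infty)^E$. Hence $w$ is such a minimizer, and Proposition 1 shows that Step 2 is possible. Feasibility of Step 4 is proved below.

An epoch requires one convex-concave problem in $2m$ variables, one linear program of polynomial size for (3)–(5), and two flow decompositions. Evaluating $F_e$ takes shortest-path distances and one-dimensional integrals. As is usual for regularized learners, we treat the convex subproblems as solved exactly.

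### 3.3 Regret Analysis

**Theorem 1.** *Regret Upper Bound.* Let $P$ be a flow polytope with $m$ arcs and $\|z\|_1\le S$ on $P$. HoldSched plays integral flows and makes at most $2\lceil T/B\rceil-1$ reallocations. For every sequence $g_1,\dots,g_T\in[-1,1]^E$, its expected regret is

$$O\big(S(\lambda^5B+T/B)\big).\tag{9}$$

In particular, for every budget $1\le M\le T$, a suitable $B$ gives

$$R_T=O\big(\lambda^{5/2}S\sqrt T+\lambda^5ST/M\big).\tag{10}$$

*Proof.* Pad the last epoch with zero rewards. Fix an epoch and let $G$ be the sum of its reward vectors. We break ties deterministically, so $z$, $w$ and $A$ do not depend on the policy's random choices.

*1) Feasibility.* Let $\|g\|_\infty\le1$. By (5), $|\langle\chi_e,g\rangle|\le\alpha w_e$. Then (8) and (4) give

$$|Ag|\le\frac1{5\alpha}\sum_e\bar z_e|\chi_e|\le\frac1{5\alpha\lambda}\sum_e\mu_e|\chi_e|\le\frac\mu{5\lambda}\le\bar z .$$

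The vector $Ag$ is a circulation, and $\bar z_e\le\min\{z_e,1-z_e\}$. Hence $z+Ag\in P$, so this point is a mixture of integral flows. Moreover, $g^{\mathsf T}Ag\le\|\bar z\|_1\le S$.

*2) The reward of an epoch.* The expected flow in slot $t$ is $z+\frac1B\sum_{s<t}Ag_s$, with $s$ running over the earlier slots of the epoch. Since $A$ is symmetric, the expected reward of the epoch is

$$\begin{aligned}\langle G,z\rangle+\frac1B\sum_{s<t}g_t^{\mathsf T}Ag_s&=\langle G,z\rangle+\frac1{2B}\Big(G^{\mathsf T}AG-\sum_sg_s^{\mathsf T}Ag_s\Big)\\&\ge\langle G,z\rangle+\frac{G^{\mathsf T}AG}{2B}-\frac S2 .\end{aligned}\tag{11}$$

*3) The growth of the potential.* Let $V(W)$ be the saddle value of $\mathcal F_W$. Keeping $w$ fixed gives $V(W+G)\le\max_{z'\in P'}\mathcal F_{W+G}(z',w)$.

The point $z$ maximizes $\mathcal F_W(\cdot,w)$ over $P'$. The Bregman divergence of $-\varphi$ is at least the binary relative entropy $\operatorname{kl}$, and $F_e(w)\ge w_e$. First-order optimality of $z$ therefore gives

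$$V(W+G)-V(W)\le\langle G,z\rangle+\max_{z'\in P'}\Big[\langle G,z'-z\rangle-\sigma\sum_ew_e\operatorname{kl}(z'_e\|z_e)\Big].$$

Put $\beta_e=\langle G,\chi_e\rangle/(\sigma w_e)$. By (5), $|\beta_e|\le\alpha B/\sigma\le1$. Since $z'-z$ is a circulation, (3) rewrites the bracket as

$$\sigma\sum_ew_e\big[\beta_e(z'_e-z_e)-\operatorname{kl}(z'_e\|z_e)\big].$$

Maximize each term separately over $z'_e\in[0,1]$. The maximum of the inner bracket is $\ln\mathbb E\exp(\beta_e(X-z_e))$, where $X$ is Bernoulli with mean $z_e$. This is at most $\beta_e^2\bar z_e$, because $\exp(s)\le1+s+s^2$ for $|s|\le1$. Hence

$$V(W+G)-V(W)\le\langle G,z\rangle+\frac1\sigma\sum_e\frac{\bar z_e}{w_e}\langle G,\chi_e\rangle^2=\langle G,z\rangle+\frac{G^{\mathsf T}AG}{2B}.\tag{12}$$

*4) Summation.* The quadratic terms in (11) and (12) are equal. With $W_T=\sum_tg_t$, the total expected reward is thus at least

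$$V(W_T)-V(0)-\frac S2\lceil T/B\rceil .$$

Taking $w=\mathbf 1$ and using (8) gives $V(0)\le10\sigma\lambda S=100\alpha^2\lambda BS$. The regularizer is nonnegative, so

$$V(W_T)\ge\max_{z\in P'}\langle W_T,z\rangle\ge\max_{z\in P}\langle W_T,z\rangle-2S .$$

This proves (9). Each epoch uses at most two flows, which gives the number of reallocations. For (10), take

$$B=\max\Big\{\big\lceil T/\lceil M/2\rceil\big\rceil,\ \big\lceil\sqrt{T/\lambda^5}\,\big\rceil\Big\}.\qquad∎$$

**Corollary 1.** *Bipartite Scheduling.* For the rewards (1) on any bipartite graph, (9) and (10) hold with $\lambda=O(\ln(2S|\mathcal L|T))$. They also hold when devices are divisible.

*Proof.* The integral case follows from Sec. 2.2. For divisible devices, allocate in units of $\varepsilon=1/(|\mathcal L|T)$. This multiplies the size of a flow by $1/\varepsilon$ and the bound on arc rewards by $\varepsilon$, and $m$ grows only polynomially. At most $S|\mathcal L|$ coordinates of an allocation can be positive. So rounding the best fractional allocation down costs at most $2\varepsilon S|\mathcal L|T=2S$. ∎

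### 3.4 Extending to Non-Preemptive Jobs

Now let each job stay at its port for an unknown number of slots, at most $D\le T$. A port has at most one job at a time, and $x_l(t)=1$ while the job is present. A job receives the reservation made for its port in its first slot and keeps exactly those devices until it leaves. The benchmark is still the best fixed reservation.

**Corollary 2.** *Holding Resources.* In this model there is a policy with regret $O(\lambda^{5/2}S\sqrt{DT})$.

*Proof.* Run HoldSched as a plan. Whenever the plan changes in slot $t$, give nothing to the jobs that start in slots $t,\dots,t+D-1$. Give every other job its port's planned allocation.

Two jobs that hold devices in the same slot started fewer than $D$ slots apart. They therefore started under the same plan, and the capacities are respected.

If the plan has not changed in the last $2D$ slots, every present job holds its planned allocation. A slot's reward lies in $[-2S,2S]$, so each change costs $O(DS)$. By (9), the regret is $O(S(\lambda^5B+DT/B+D))$.

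If $DT\ge\lambda^5$, take $B=\lceil\sqrt{DT/\lambda^5}\rceil$. Otherwise the trivial bound $4ST$ suffices. ∎

### 3.5 Extending to Gang Scheduling

In a *$K$-type gang instance*, each port names one specific device of each of $K$ types. An active port earns one if it holds all of its named devices, and zero otherwise.

For $K=2$, represent a port by an arc from its type-1 device to its type-2 device, with reward $x_l(t)$. Add an arc from a hub to each type-1 device, and an arc from each type-2 device to the hub. The feasible sets of ports correspond to the integral points of this flow polytope, whose size is $O(S)$. Theorem 1 gives regret $\tilde O(S\sqrt T+ST/M)$. Sec. 4.2 shows that this bound fails for $K=3$.

## 4 Lower Bounds

### 4.1 Optimality of the Rates

**Theorem 2.** *Regret Lower Bound.* There is an instance of (1) with $S$ devices on which every policy with budget $M\ge1$ has regret $\Omega(S\sqrt T+ST/M)$. In the model of Sec. 3.4, every policy has regret $\Omega(S\sqrt{DT})$ on this instance.

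*Proof.* This is the standard two-expert argument; see [5]–[7]. Two ports share one server with $S$ devices, and an active port earns one per device.

Use $k$ windows of length $\tau$, with no arrivals afterwards. In each window, activate one port chosen independently and uniformly. By Khintchine's inequality, the best fixed allocation earns at least $S\tau(k/2+\sqrt{k/8})$ in expectation.

Holding the allocation of a window's first slot earns at most $S\tau/2$ in expectation. Reallocating inside the window adds at most $S\tau$. So the regret is at least $S\tau(\sqrt{k/8}-M)$.

If $32M^2\le T$, take $k=32M^2$ and $\tau=\lfloor T/k\rfloor$. The regret is then at least $ST/(64M)$.

With $k=T$ and $\tau=1$, no reallocation can occur inside a window, so the regret is at least $S\sqrt{T/8}$. This also covers the case $32M^2>T$.

For non-preemptive jobs, let each window be a single job, with $\tau=D$ and $k=\lfloor T/D\rfloor$. The regret is at least $SD\sqrt{k/8}$. ∎

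### 4.2 Gangs of Three Device Types

We use the following form of the PCP theorem.

**Assignment testers (Dinur [17]).** There are a finite alphabet and a constant $\epsilon>0$ with the following property. For every satisfiable Boolean circuit there is a list of binary constraints, of size polynomial in the circuit, on the input bits and on auxiliary variables over that alphabet. Every accepted input extends to an assignment satisfying all constraints. If an input has relative Hamming distance $\Delta$ from the set of accepted inputs, then every extension violates at least an $\epsilon\Delta$ fraction of the constraints.

**Theorem 3.** *Three-Type Gangs.* There is a constant $C$ such that, whenever $M\ge1$, $T\ge13M$ and $S\ge CM^C$, some 3-type gang instance with at most $S$ devices and $O(S)$ ports forces regret $\Omega(ST/\sqrt M)$ on every policy with budget $M$.

*Proof.* Let $k=12M+1$. We build an instance in which an allocation encodes $k$ signs, and each sign affects an order $1/\sqrt k$ fraction of the reward.

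*1) An encoding.* For a uniform $u\in\{\pm1\}^k$ and any $\zeta\in\{\pm1\}^k$,

$$\mathbb E\big[u_i\operatorname{sgn}\langle u,\zeta\rangle\big]=\gamma\zeta_i,\qquad\gamma=2^{1-k}\binom{k-1}{(k-1)/2}=\Theta(k^{-1/2}).$$

Draw $n=\Theta(k^2)$ independent vectors $u_j$, and put $X_j(\zeta)=\operatorname{sgn}\langle u_j,\zeta\rangle$. By Hoeffding's inequality, the bound

$$\gamma n/2\le\zeta_i\sum_{j=1}^nu_{ji}X_j(\zeta)\le3\gamma n/2\tag{13}$$

fails for a given pair $(i,\zeta)$ with probability at most $2\exp(-n\gamma^2/8)$. By a union bound, we can fix the $u_j$ so that (13) holds for all $k2^k$ pairs.

*2) Local constraints.* Apply the tester to the circuit that accepts exactly the strings $(\zeta,X(\zeta))$. Repeat the list until it has $h(n+k)$ constraints, where $h$ is a multiple of its original length. An input at Hamming distance $d$ from the accepted ones then forces at least $\epsilon hd$ violations.

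Reduce degrees as in [18]. Replace each variable by one copy per occurrence, and give each $X_j$ another $h$ *marked* copies. Join the copies of each variable by equality constraints along a bounded-degree graph with edge expansion at least one. The new system has bounded degree and size $O(hn)$.

Suppose an assignment $a$ violates $v(a)$ of its constraints, of which $v'$ are equalities. By expansion, at most $2v'$ copies differ from the plurality value of their variable. The plurality assignment thus violates at most $v(a)-v'+2v'\le2v(a)$ constraints of the repeated list. Hence, for some $\zeta'$, all but $(2+2/\epsilon)v(a)$ marked copies agree with $X(\zeta')$.

Let $\psi_i(a)=\sum_ju_{ji}\,\Sigma_j(a)$, where $\Sigma_j(a)$ is the sum of the marked copies of $X_j$. Put $b=\gamma hn/2$ and $C_0=\lceil4+4/\epsilon\rceil$. By (13),

$$|\psi_i(a)|\le3b+C_0v(a).\tag{14}$$

Also, every $\zeta$ has an assignment $a^\zeta$ with $v(a^\zeta)=0$ and $\zeta_i\psi_i(a^\zeta)\ge b$ for all $i$.

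*3) The gang instance.* Following [19], create *requests*, each of which proposes values for one or two variables. For each constraint, make $C_0$ groups of requests, each containing one request per satisfying pair of values. For each marked copy, make one request per sign. Two requests *conflict* if they propose different values for a common variable. Each request has $O(1)$ conflicts.

Represent a request with $d\ge1$ conflicts by a chain of $2d-1$ ports. Consecutive ports share a device, alternately of type 1 and type 2. For each conflict, one odd-numbered port of the chain shares a type-3 device with one odd-numbered port of the other chain, and each odd port is used for exactly one conflict. All remaining needs are met by private devices. A request without conflicts is a single port with private devices, and we set $d=1$ for it.

The ports of a chain are always activated together. Call a request *granted* if all its odd ports hold their devices. An active chain earns $d$ if it is granted and at most $d-1$ otherwise. It can always earn $d-1$ through its even ports without affecting other chains. Granted requests never conflict, and any conflict-free set of requests can be granted.

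We may therefore discard the term $d-1$ from both the policy's reward and the benchmark, and count granted active requests. The instance has $O(hn)$ ports and devices. Since $S\ge CM^C$, we can choose $h$ so that there are at most $S$ devices and $hn=\Omega(S)$.

*4) The arrivals.* Draw $\zeta$ uniformly, and use $k$ windows of length $\tau=\lfloor T/k\rfloor$, with no arrivals afterwards. In window $i$, activate all constraint requests. For each marked copy of $X_j$, also activate its request with sign $\zeta_iu_{ji}$.

Extend the values proposed by an allocation's granted requests to an assignment $a$ by a fixed rule. Up to an additive constant, the reward of a slot in window $i$ is at most

$$\tfrac12\zeta_i\psi_i(a)-C_0v(a),$$

and granting all requests consistent with $a$ attains this value. By (14), it is at most $\frac12\zeta_i\bar\psi_i(a)$, where $\bar\psi_i$ is $\psi_i$ clipped to $[-3b,3b]$.

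The allocation in the first slot of window $i$ is independent of $\zeta_i$, so for that allocation this upper bound has mean zero. Reallocating inside the window raises the bound by at most $3b$ per slot. The policy's expected total is thus at most $3bM\tau$.

The fixed allocation for $a^\zeta$ earns at least $bk\tau/2$. The regret is therefore at least

$$b\tau(k/2-3M)\ge bk\tau/4\ge bT/8=\Omega(ST/\sqrt M).\qquad∎$$

The rate in Theorem 3 is tight. Run gradient ascent on the convex hull of the feasible service vectors, with one step and one sampled allocation per block. With $O(S)$ ports and $M$ blocks, the regret is $O(ST/\sqrt M)$.

Theorem 3 also applies to the reward (2) with integral allocations. Put each device on its own server, and take $f_k(Y)=Y/2$ and $\beta_k=1$. A port then earns $1/2$ with all three devices, zero with none, and at most zero otherwise.

## 5 Related Works

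The closest work falls into two categories.

The first concerns learning and scheduling with limited change. The bipartite model and the question of gang scheduling come from Zhao et al. [1]. Entropic learners for permutations and other combinatorial sets attain $\tilde O(S\sqrt T)$ regret with no control on switching [2], [3]. Lazy algorithms appear in [4], [5], [10], and Altschuler and Talwar [6] determine the budgeted rate for experts. For convex problems, the bounds in [7], [8] have a $T/M$ term that grows polynomially with the dimension. Switching costs for a single cache are studied in [20]. Other work considers migration in training clusters [21] and competitive ratios for reusable capacity [22]. To our knowledge, no earlier result gives the rate of Theorem 1 for bipartite matchings or general flows. HoldSched does use two familiar devices: weighted entropy from multi-scale learning [16], and the estimation of a sum by a random term, as in label-efficient prediction [23].

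The second concerns oblivious routing. Räcke [11], [12] proved that polylogarithmic congestion is achievable, so the existence of circulations satisfying (3) and (4) alone is known. Routings with hop bounds are developed in [13], [14]. Our exponential distance kernels are related to the exponential demands of [14], and routing between successive scales by product couplings follows the approach of [15]. What Proposition 1 adds is a linear routing whose length on each arc is controlled by a supergradient of one concave function of the capacities. This is why the routing can be rebuilt in every epoch at no extra cost in regret.

## 6 Conclusions

For bipartite scheduling with rewards that add over resource types, and more generally for learning over unit-capacity flows, the minimax regret with $M$ reallocations is $\tilde\Theta(S\sqrt T+ST/M)$. Holding resources for $D$ slots raises the regret by a factor of $\sqrt D$, up to logarithms. Gangs of two device types share the budgeted upper bound, while gangs of three types can require regret $\Omega(ST/\sqrt M)$.

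The guarantees are in expectation, and the logarithmic factors are not optimized. We leave open whether the same rate holds with high probability, and whether it holds for the dominant-overhead reward (2) when devices are divisible.
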